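\documentclass[a4paper,11pt]{article}
\usepackage[hscale=0.72,centering]{geometry}
\usepackage{times,amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ga}{\alpha}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\seed}{seed}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}

\title{A sharp eigenvalue lower bound for the\\ satisfiability probability of random 2-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a random 2-SAT formula on $n$ variables whose clauses appear independently with arbitrary probabilities, the largest of which tends to zero. We prove that if its branching matrix has spectral radius at most a constant $\rho$, then the formula is satisfiable with probability at least $\exp(-(I_*(\rho)+o(1))n)$, for an explicit function $I_*$. The standard model attains this bound.

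In the model of Mossel and Sen, a clause with $i$ positive literals has probability $\ga_i/2n$. For all fixed $\ga_0,\ga_1,\ga_2$ we find the exact exponential rate of the satisfiability probability. When $\rho>1$, the bound is attained exactly if $\ga_0=\ga_2$ and the \emph{second} eigenvalue of the branching matrix is at most an explicit value $\lambda_c(\rho)$. The rate therefore has a second phase transition inside the unsatisfiable phase.
\end{abstract}

\section{Introduction}

\subsection{Background}

In the standard model of random 2-SAT, every clause on $n$ variables is present independently with probability $\ga/2n$. Its satisfiability threshold is $\ga=1$ \cite{CR,Go}. Mossel and Sen \cite{MS} let the probability of a clause depend on its number of positive literals. They proved that, apart from a degenerate case, the threshold lies where the largest eigenvalue $\rho$ of a $2\times2$ branching matrix equals one. For $\rho>1$ their proof bounds the probability of satisfiability by $\exp(-\Omega(\sqrt n))$. Hladk\'y and Savick\'y \cite{HS} extended the spectral criterion to models given by a kernel.

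How small can the probability of satisfiability be for a given $\rho$, and is its exponential rate a function of $\rho$? We answer the first question for all models with independent clauses of vanishing probabilities. No symmetry, irreducibility or bound on the degrees is assumed. To exponential order, \emph{the standard model is the least likely to be satisfiable}. The answer to the second question is no, although in the model of \cite{MS} the rate is constant along a whole segment of models with the same $\rho$. The second eigenvalue determines where that segment ends.

Fine estimates are available for the standard model. Bollob\'as, Borgs, Chayes, Kim and Wilson \cite{BBCKW} found its scaling window. They showed that at $\ga=1+\varepsilon$, for small $\varepsilon\gg n^{-1/3}$, the probability of satisfiability is $\exp(-\Theta(\varepsilon^3n))$. Dovgal, de Panafieu and Ravelomanana \cite{DPR} gave generating functions for satisfiable formulas, and Ravelomanana \cite{Ra} obtained the limiting probability inside the window. These papers do not treat unequal clause probabilities.

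The closest comparison results concern polarised $k$-SAT. Its threshold is the standard one, by Larsson Danielsson and Markstr\"om \cite{LM} for $k=2$ and by Vorobyev \cite{Vo} for $k\ge3$. For $k=2$, polarised formulas correspond to the models of \cite{MS} with $\ga_0=\ga_2\ge\ga_1$. There the second eigenvalue is at most zero, whereas the transition found here occurs at a value greater than one.

Our proofs count partial assignments that are closed under implication and are generated by $o(n)$ literals. These are relatives of the covers studied in connection with survey propagation \cite{MMW}. The idea of propagating from a few seeds until the remaining formula is subcritical appears in \cite{CGHS}. We show that the count gives the exact rate for any fixed number of variable types, and a lower bound when clause probabilities are small and expected degrees are bounded. We then compare models by the interpolation method \cite{FL,BGT}.

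\subsection{Definitions and statements of main results}

The variables $x_1,\dots,x_n$ give $2n$ literals. We write $\bar u$ for the complement of a literal $u$ and $\var(u)$ for its variable. As in \cite{MS}, literals are \emph{strongly distinct} if their variables differ, and a clause is a disjunction $u\vee v$ of two strongly distinct literals. We write $\SAT$ for the event that the formula is satisfiable, and $\spr$ for the spectral radius. For $\rho>0$ put
\begin{equation}\label{eq:Istar}
I_*(\rho)=\max_{\mu\ge0}\Big\{2\mu-\log(2e^\mu-1)-\frac{\mu^2}{\rho}\Big\}.
\end{equation}
This function is continuous, and it is positive exactly when $\rho>1$. In that case the maximum is attained at the unique positive root $\mu_*$ of $\mu(2e^\mu-1)=\rho(e^\mu-1)$. We have $I_*(1+\varepsilon)\sim 4\varepsilon^3/27$ as $\varepsilon\downarrow0$, and $I_*(\rho)=\rho/4-\log2+o(1)$ as $\rho\to\infty$.

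\begin{theorem}\label{thm:lower}
Fix $\rho>0$. For each $n$, let the clauses $u\vee v$ on $n$ variables be present independently with probabilities $p_n(u,v)$, and set $p_n(u,v)=0$ if $\var(u)=\var(v)$. Suppose that $\max_{u,v}p_n(u,v)\to0$ and that the $2n\times2n$ branching matrix $(p_n(\bar u,v))_{u,v}$ has spectral radius at most $\rho+o(1)$. Then
\[
\prob(\SAT)\ge\exp\big(-(I_*(\rho)+o(1))\,n\big).
\]
Equality holds for the standard model with $\ga=\rho$.
\end{theorem}

In the \emph{generalized model} of \cite{MS}, a clause with $i$ positive literals has probability $\ga_i/2n$, for constants $\ga_0,\ga_1,\ga_2\ge0$. Put $c_i=\ga_i/2$. The branching matrix and its eigenvalues are
\[
\bM=\begin{bmatrix}c_1&c_0\\c_2&c_1\end{bmatrix},\qquad
\rho=c_1+\sqrt{c_0c_2},\qquad \lambda=c_1-\sqrt{c_0c_2}.
\]
For $s,t\ge0$ with $r=1-s-t\ge0$, let $a=c_1s+c_2t$, $b=c_0s+c_1t$ and
\begin{equation}\label{eq:Psi2}
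\Psi(s,t)=s\log\frac{1-e^{-a}}{s}+t\log\frac{1-e^{-b}}{t}-r\log r-r(a+b)-\frac{sb+ta}{2}.
\end{equation}
Throughout, a logarithm multiplied by zero is read as zero. For $\rho>1$ define
\[
\lambda_c(\rho)=2-e^{-\mu_*}.
\]

\begin{theorem}\label{thm:MS}
In the generalized model the limit $I=-\lim\frac1n\log\prob(\SAT)$ exists, and
\begin{equation}\label{eq:rate}
I=-\max\{\Psi(s,t):\ s,t\ge0,\ s+t\le1,\ (1-s-t)\rho\le1\}.
\end{equation}
Suppose that $\rho>1$ and $\ga_0\ga_2>0$. Then $I>0$, and the following hold.

\noindent(a) If $\ga_0=\ga_2$ and $\lambda\le\lambda_c(\rho)$, then $I=I_*(\rho)$.

\noindent(b) If $\ga_0=\ga_2$ and $\lambda>\lambda_c(\rho)$, then
\[
I=\max_{\mu\ge0}\ \min_{\nu\ge0}\Big\{2\mu-\log(2e^\mu\cosh\nu-1)-\frac{\mu^2}{\rho}+\frac{\nu^2}{\lambda}\Big\}<I_*(\rho).
\]
Moreover, $h\mapsto I(\ga_0e^h,\ga_1,\ga_2e^{-h})$ is not differentiable at $h=0$.

\noindent(c) If $\ga_0\ne\ga_2$, then $I<I_*(\rho)$.
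\end{theorem}

For fixed $\rho>1$ and $\ga_0=\ga_2>0$, the eigenvalue $\lambda$ ranges over $[-\rho,\rho)$. Since $\rho/\lambda_c=\mu_*/(1-e^{-\mu_*})>1$, both (a) and (b) occur. So $I$ is not analytic in $\lambda$ at $\lambda_c$. For example, $\rho=3\log2$ gives $\lambda_c=3/2$ and $I_*=\frac53\log2-\log3$.

\begin{remark}
Theorem \ref{thm:lower} fails without the hypothesis $\max p_n\to0$. Split the variables into pairs, and give probability $1/4$ to each of the four clauses on a pair. The spectral radius is $1/2$, but $\prob(\SAT)=(255/256)^{n/2}$. Also, there is no positive lower bound on $I$ in terms of $\rho$ alone, since the two constant assignments give $I\le\min(\ga_0,\ga_2)/4$.
\end{remark}

Both theorems come from one variational principle. A \emph{weight matrix} on $q$ variables is a symmetric nonnegative matrix $w$ indexed by their $2q$ literals. Its branching matrix is $B(u,v)=w(\bar u,v)$. We call $w$ \emph{proper} if $w(u,v)=0$ whenever $\var(u)=\var(v)$. A proper $w$ defines a formula $F_w$, in which the clauses $u\vee v$ are present independently with probabilities $1-e^{-w(u,v)}$. We put
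\[
f(w)=-\log\prob(F_w\text{ is satisfiable}).
\]
Any weight matrix $w$ has a proper \emph{blow-up} $w^{[N]}$. Replace each variable by $N$ variables of that \emph{type}, and give weight $w(u,v)/N$ to each clause whose literals have types $u$ and $v$.

\begin{definition}
For $r\in[0,1]^q$ write $r_u=r_{\var(u)}$ and $B_r(u,v)=B(u,v)r_v$. A \emph{profile} is a vector $\xi\ge0$, indexed by literals, with $r_u:=1-\xi_u-\xi_{\bar u}\ge0$. It is \emph{admissible} if $\spr(B_r)\le1$. With $b=B\xi$, let
\begin{equation}\label{eq:Psi}
\Psi_w(\xi)=\sum_u\Big[\xi_u\log\frac{1-e^{-b_u}}{\xi_u}-\frac{r_u}{2}\log r_u-\Big(r_u+\frac{\xi_{\bar u}}2\Big)b_u\Big],
\end{equation}
and let $V(w)$ be the maximum of $\Psi_w$ over the admissible profiles.
\end{definition}

\begin{theorem}\label{thm:var}
(a) For all $K,\varepsilon>0$ there is $\delta>0$ with the following property. Every proper $w$ on any number $n$ of variables, with entries at most $\delta$ and row sums at most $K$, satisfies $-f(w)\ge V(w)-\varepsilon n$.

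\noindent(b) For every fixed weight matrix $w$, we have $-f(w^{[N]})/N\to V(w)$ as $N\to\infty$.
\end{theorem}

For $0<\theta<1$ let $g_\theta(b)=\log(1-(1-\theta)e^{-b})$. On $[0,\infty)$ this function is increasing and $\theta^{-1}$-Lipschitz. Let $\Psi^\theta_w$ be \eqref{eq:Psi} with $g_\theta(b_u)$ in place of $\log(1-e^{-b_u})$. It is continuous in $(w,\xi)$ and decreases to $\Psi_w$ as $\theta\downarrow0$. Hence $\Psi_w(\xi)$ is upper semicontinuous in $(w,\xi)$, and the maximum defining $V(w)$ is attained.

\section{Closed sets in the implication digraph}

The \emph{implication digraph} of a formula $F$ has the edges $\bar u\to v$ and $\bar v\to u$ for each clause $u\vee v$. Write $u\reach v$ if there is a directed path from $u$ to $v$, possibly of length zero. Then $u$ is an \emph{ancestor} of $v$, $v$ is a \emph{descendant} of $u$, and $\bar v\reach\bar u$. A formula is unsatisfiable if and only if some strong component contains a literal and its complement \cite{APT}. Such a component is closed under complementation.

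The \emph{spine} of a satisfiable formula is the set of literals that are false in all its solutions (see \cite{BBCKW}). For a set $R$ of variables, $F|R$ and $w|R$ denote the restrictions to the clauses with both variables in $R$.

\begin{definition}
Let $A$ be a set of strongly distinct literals, and let $R_A$ be the set of variables outside $\var(A)$. We call $A$ \emph{closed} if no edge enters it from outside. Equivalently, every clause containing a literal of $A$ has its other literal in $\bar A=\{\bar u:u\in A\}$. A \emph{seed set} of $A$ is a subset that every literal of $A$ reaches by a path inside $A$. Its least possible size is $\seed(A)$.
\end{definition}

\begin{lemma}\label{lem:closed}
(i) If $A$ is closed, every solution of $F|R_A$ extends to a solution of $F$ in which all literals of $A$ are false.

\noindent(ii) A closed set is the set of all ancestors of any one of its seed sets.

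\noindent(iii) If $F$ is satisfiable and $u$ is in its spine, then $u\reach\bar u$.
\end{lemma}

\begin{pf}
Parts (i) and (ii) follow from the definition. For (iii), suppose that $u$ does not reach $\bar u$. The ancestors of $\bar u$ are then strongly distinct, because $v\reach\bar u$ and $\bar v\reach\bar u$ would give $u\reach v\reach\bar u$. They form a closed set, so (i) gives a solution with $u$ true.
\end{pf}

Fix a proper $w$ and a set $A$ of strongly distinct literals, with indicator vector $X$. Put $\beta=BX$. The event that $A$ is closed, the digraph induced on $A$, and $F_w|R_A$ depend on disjoint sets of clauses. They are therefore independent. Adding the weights of the clauses that closedness forbids, we get
\begin{equation}\label{eq:closed}
\prob(A\text{ closed})=\exp\Big(-\sum_u\Big(1-X_u-X_{\bar u}+\frac{X_{\bar u}}2\Big)\beta_u\Big).
\end{equation}
Distinct edges inside $A$ come from distinct clauses. Call $u\in A$ a \emph{sink} if it has no edge to $A$. These events are independent and have probabilities $e^{-\beta_u}$, so
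\begin{equation}\label{eq:sinks}
\E\,\theta^{\#\text{sinks}}=\exp\Big(\sum_{u\in A}g_\theta(\beta_u)\Big).
\end{equation}

We need three general facts about $f$. The third is a known inequality for monotone events; see \cite[Theorem 2.38]{Gr} for equal probabilities. Write $w_C$ for the weight of a clause $C$.

\begin{lemma}\label{lem:basic}
Let $w$ and $w'$ be proper.

\noindent(i) For $C=u\vee v$, we have $\partial f/\partial w_C=\prob(u\text{ and }v\text{ are in the spine}\mid\SAT)$.

\noindent(ii) $f$ is increasing, and $|f(w)-f(w')|\le\sum_C|w_C-w'_C|$.

\noindent(iii) $f(tw)\ge tf(w)$ for $t\ge1$. Consequently $f(w)\le\sum_Cw_C\,\partial f/\partial w_C$.
\end{lemma}

\begin{pf}
Let $S_0\ge S_1$ be the probabilities of $\SAT$ given that $C$ is absent and present, and let $\pi=e^{-w_C}$. Then $\prob(\SAT)=S_1+\pi(S_0-S_1)$ has derivative $-\pi(S_0-S_1)$ in $w_C$. Now $\pi(S_0-S_1)$ is the probability that $F_w$ is satisfiable and $F_w\wedge C$ is not. This proves (i), and (ii) follows.

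For (iii) we show $\prob_{tw}(E)\le\prob_w(E)^t$ for every decreasing event $E$, by induction on the number of clauses it depends on. Define $S_0,S_1$ as above for $E$. By induction and the convexity of $y\mapsto y^t$,
\[
\prob_{tw}(E)\le S_1^t+(\pi S_0)^t-(\pi S_1)^t\le\big(S_1+\pi(S_0-S_1)\big)^t.
\]
Differentiating $f(tw)\ge tf(w)$ at $t=1$ gives the last assertion.
\end{pf}

\section{Proof of Theorem \ref{thm:var} part (a)}

The spectral radius of a large nonsymmetric matrix does not control its row sums, or those of its powers. The first lemma gains this control at a small cost, by the standard device of cutting at randomly shifted levels.

In this section $w$ is proper on $n$ variables. Given $r\in[0,1]^n$, let $R$ be a random set containing each variable $x_i$ independently with probability $r_i$.

\begin{lemma}\label{lem:levels}
Let $\spr(B_r)<\sigma$ and $\theta>0$. There is a proper $w^\flat\le w$, with branching matrix $B^\flat$, such that
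\[
\E f(w|R)\le\E f(w^\flat|R)+2\sigma\theta n,\qquad (B^\flat_r)^k\one\le e^{1/\theta}\sigma^k\one\quad(k\ge1).
\]
\end{lemma}

\begin{pf}
The vector $\varphi=\sum_{k\ge0}\sigma^{-k}B_r^k\one$ is positive and satisfies $B_r\varphi\le\sigma\varphi$. Take $U$ uniform on $[0,1]$, and give the literal $u$ the \emph{level} $\lfloor\theta\log\varphi_u+U\rfloor$. An edge $u\to v$ \emph{climbs} if the level of $v$ exceeds that of $u$. This has probability at most $\theta\max(0,\log(\varphi_v/\varphi_u))\le\theta\varphi_v/\varphi_u$. We can therefore fix $U$ so that
\[
\sum_{u\to v\text{ climbs}}B_r(u,v)\le2\sigma\theta n.
\]
Set to zero the weight of every clause with a climbing edge. By Lemma \ref{lem:basic}(ii), this lowers $\E f(w|R)$ by at most $2\sigma\theta n$.

Call a clause \emph{flat} if the four literals on its two variables have the same level, and let $w^\flat$ keep only the flat clauses. In a formula without climbing edges, the level is constant on each strong component. A component containing a complementary pair is closed under complementation, so all its edges come from flat clauses. Such a formula is thus satisfiable exactly when its flat part is. This proves the first inequality.

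A walk along flat clauses stays in one level, on which $\varphi$ varies by a factor of at most $e^{1/\theta}$. Hence $((B_r^\flat)^k\one)_u\le e^{1/\theta}(B_r^k\varphi)_u/\varphi_u\le e^{1/\theta}\sigma^k$.
\end{pf}

\begin{lemma}\label{lem:sub}
Let $w$ have entries at most $\delta\le1/2$ and row sums at most $K$, and let $\spr(B_r)\le1$. For $0<\theta<1/2$,
\[
\E f(w|R)\le\big(2\theta(K+1)+8\delta\theta^{-2}e^{1/\theta}\big)n.
\]
\end{lemma}

\begin{pf}
The total weight of all clauses is at most $Kn$. Replace $w$ by $(1-2\theta)w$, and apply Lemma \ref{lem:levels} with $\sigma=1-\theta$. The two steps together cost at most $2\theta(K+1)n$.

We use a one-sided version of the bicycles of \cite{CR} and the hooked chains of \cite{MS}. Follow a directed cycle until a variable repeats. This shows that an unsatisfiable formula contains a chain $y_1\to\dots\to y_k\to v$, with the $y_i$ strongly distinct and $\var(v)$ among their variables. The $k$ clauses of such a chain are distinct. Averaged over $R$, the expected number of chains in $F_{w^\flat}|R$ is at most
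\[
\sum_{k\ge2}2n\,e^{1/\theta}(1-\theta)^{k-1}\,2k\delta\le4\delta\theta^{-2}e^{1/\theta}n.
\]
Each chain has some probability $p\le1/2$, and $1-p\ge e^{-2p}$. Decreasing events are positively correlated by Harris's inequality \cite{Ha}. So, for each $R$, $f(w^\flat|R)$ is at most twice the expected number of chains.
\end{pf}

\begin{lemma}\label{lem:seeds}
Let $w$ have entries at most $\delta\le\theta<1$. For every set $A$ of strongly distinct literals,
\[
\log\E\,\theta^{\seed(A)}\ge\sum_{u\in A}g_\theta(\beta_u)-3n\sqrt{\delta/\theta}\,\log(1/\theta).
\]
\end{lemma}

\begin{pf}
Order $A$, and let each literal that is not a sink point to its first out-neighbour in $A$. The sinks, together with one literal from each cycle of pointers, form a seed set.

Reweight the law of the pointers by $\theta^{\#\text{sinks}}$. The normalizing constant is \eqref{eq:sinks}, and each of its factors is at least $\theta$. Under the new law the pointers are still independent, and each has a given target with probability at most $\delta/\theta$. Expose the pointers along the orbit of a literal. This shows that it lies on a cycle of any given length with probability at most $\delta/\theta$.

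There are at most $n/k$ cycles longer than $k$. So the expected number of cycles is at most $nk\delta/\theta+n/k$, which is at most $3n\sqrt{\delta/\theta}$ for $k=\lceil\sqrt{\theta/\delta}\,\rceil$. Jensen's inequality finishes the proof.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:var} part (a)]
Let $\delta\le\theta<1/2$. By Lemma \ref{lem:closed}(ii), every formula satisfies $\sum_{A\text{ closed}}\theta^{\seed(A)}\le(1+\theta)^{2n}$. Lemma \ref{lem:closed}(i) and independence now give
\begin{equation}\label{eq:count}
(1+\theta)^{2n}e^{-f(w)}\ge\sum_AZ_A,\qquad Z_A=\prob(A\text{ closed})\;\E\,\theta^{\seed(A)}\;e^{-f(w|R_A)}.
\end{equation}
Let $\xi$ be admissible. Choose $A$ at random, independently over the variables, so that it contains $u$ with probability $\xi_u$ and never contains both $u$ and $\bar u$. Then $R_A$ has the law of $R$, and $A$ has entropy
\[
H(\xi)=-\sum_u\big(\xi_u\log\xi_u+\tfrac12r_u\log r_u\big).
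\]
By Jensen's inequality, $\log\sum_AZ_A\ge H(\xi)+\E\log Z_A$.

Since $w$ is proper, $\beta_u$ is independent of $(X_u,X_{\bar u})$. It has mean $b_u$ and variance at most $\sum_vB(u,v)^2\le K\delta$. Therefore
\[
\E\log\prob(A\text{ closed})=-\sum_u\Big(r_u+\frac{\xi_{\bar u}}2\Big)b_u,\qquad
\E\sum_{u\in A}g_\theta(\beta_u)\ge\sum_u\xi_ug_\theta(b_u)-\frac{n\sqrt{K\delta}}{\theta}.
\]
Combine these with \eqref{eq:count} and Lemmas \ref{lem:sub} and \ref{lem:seeds}. We obtain
\[
-f(w)\ge\Psi_w^\theta(\xi)-n\Big(2\theta(K+2)+\frac{\sqrt{K\delta}}{\theta}+3\sqrt{\delta/\theta}\log\frac1\theta+\frac{8\delta e^{1/\theta}}{\theta^2}\Big).
\]
Recall that $\Psi_w^\theta\ge\Psi_w$. Choose first $\theta$ and then $\delta$ small enough, depending only on $K$ and $\varepsilon$.
\end{pf}

\section{The spine and the exploration process}\label{sec:spine}

Fix a weight matrix $w$ on $q$ variables, and let $F=F_{w^{[N]}}$ and $n=qN$. Fix $K\ge1$ such that all clause weights are at most $K/n$. For a set $R$ of variables put $f(R)=f(w^{[N]}|R)$ and $S(R)=e^{-f(R)}$. The total weight is at most $2Kn$, so $S(R)\ge e^{-2Kn}$.

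We must show that the sets counted in \eqref{eq:count} account for the whole probability of satisfiability, to exponential order. As long as $f(R)$ is of order $n$, the spine of a satisfiable $F|R$ has a good chance of being large. It can be removed with $o(n)$ seeds. After boundedly many removals $f(R)$ is small, and an exploration shows that what remains cannot be supercritical.

\subsection{Removing the spine}

Let $m=2\lceil n/\sqrt{\log n}\,\rceil$.

\begin{lemma}\label{lem:spine}
Uniformly in $R$, the following holds with probability $1-\exp(-\Omega(n\sqrt{\log n}))$. If $F|R$ is satisfiable, then its spine lies in a set $A$ that is closed in $F|R$ and has $\seed(A)\le m$.
\end{lemma}

\begin{pf}
Fix an assignment $\tau$ of $R$, and let $G$ be the digraph induced on the literals that $\tau$ makes false. It depends only on the clauses with one true and one false literal. Put $k=n^{1/5}$. We choose seeds in three stages, taking ancestors and descendants in $G$.

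First, while some remaining vertex has at least $k$ remaining ancestors, make it a seed and remove all its ancestors. This uses at most $n/k$ seeds. The set $W$ of remaining vertices contains all descendants of its members. It has at most $nk$ ancestor--descendant pairs.

Second, make a seed of every vertex of $W$ with more than $k^2$ descendants. There are at most $n/k$ of these. Let $W'$ be the rest of $W$.

Third, call a clause $\bar y\vee\bar z$ \emph{suspect} if $y$ and $z$ are descendants of a common vertex of $W'$. For each suspect clause that is present, make one of $y,z$ a seed. There are at most $nk^4$ suspect clauses, of total weight at most $Kn^{4/5}$. Both their literals are true, so given $G$ they appear independently with their original probabilities. The probability that at least $m/2$ of them are present is at most
\[
(2eKn^{4/5}/m)^{m/2}=\exp(-\Omega(n\sqrt{\log n})).
\]
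This bound survives a union over the at most $2^n$ assignments $\tau$. Outside the exceptional event, and for large $n$, every $\tau$ has at most $m$ seeds.

Now let $\tau$ be a solution, and let $A$ be the set of ancestors of its seeds. No edge leads from a true literal to a false one, so $A$ is closed in $F|R$. Let $u$ be in the spine. If $u\notin W'$, then $u\in A$ by construction. Suppose $u\in W'$. By Lemma \ref{lem:closed}(iii) there is a path from $u$ to $\bar u$. It passes from false to true literals exactly once, along an edge $y\to\bar z$. Reversing and complementing its last part gives a path from $u$ to $z$ in $G$. So $\bar y\vee\bar z$ is suspect and present. Since $u$ reaches both $y$ and $z$, it lies in $A$.
\end{pf}

\begin{lemma}\label{lem:iterate}
Fix $0<\eta<1$ and put $J=\lfloor K/\eta\rfloor$. Then
\[
\prob(\SAT)\le e^{o(n)}\,\prob\big(\text{some closed }A\text{ has }\seed(A)\le Jm\text{ and }f(R_A)\le\eta n\big).
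\]
\end{lemma}

\begin{pf}
Put $c=\eta/K$, and suppose that $f(R)>\eta n$. The clauses within a set of $k\le n$ literals have total weight at most $Kk/2$. By Lemma \ref{lem:basic}(i) and (iii), given that $F|R$ is satisfiable, its spine has mean size at least $2f(R)/K\ge2cn$. So the spine has size at least $cn$ with conditional probability at least $c$.

For large $n$, the exceptional probability in Lemma \ref{lem:spine} is less than $cS(R)/2$. Hence
\begin{equation}\label{eq:step}
S(R)\le\frac2c\sum_{\substack{\var(A)\subseteq R\\|A|\ge cn}}\prob\big(A\text{ closed in }F|R,\ \seed(A)\le m\big)\,S(R\setminus\var(A)).
\end{equation}

Start from the set $R_0$ of all variables. Apply \eqref{eq:step} repeatedly to every term whose remaining set has $f>\eta n$. This ends within $J$ rounds, and we bound each final factor $S$ by one. Thus $\prob(\SAT)$ is at most $(2/c)^J$ times
\begin{equation}\label{eq:seq}
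\sum_{j=0}^J\ \sum_{A_1,\dots,A_j}\ \prod_{i=1}^j\prob\big(A_i\text{ closed in }F|R_{i-1},\ \seed(A_i)\le m\big).
\end{equation}
Here $\var(A_i)\subseteq R_{i-1}$, $R_i=R_{i-1}\setminus\var(A_i)$, and only sequences with $f(R_j)\le\eta n$ are included.

The $i$th event depends only on clauses that lie in $R_{i-1}$ but not in $R_i$. So the events are independent, and \eqref{eq:seq} is the expected number of sequences for which they all hold. A given formula has only $e^{o(n)}$ such sequences, since each is determined by at most $J$ seed sets of size at most $m=o(n)$.

For such a sequence, $A=A_1\cup\dots\cup A_j$ has $\seed(A)\le Jm$ and $R_A=R_j$. It is also closed. Indeed, let $u\vee v$ be a clause with $u\in A_i$. If $\var(v)\in R_{i-1}$, then $v\in\bar A_i$. Otherwise $\var(v)\in\var(A_l)$ for some $l<i$. The closedness of $A_l$ excludes $v\in A_l$, so $v\in\bar A_l$.
\end{pf}

\subsection{Long paths in a supercritical formula}

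As in \cite{MS}, we weight the active literals of an exploration by a Perron eigenvector. We explore depth first and for a linear time, which produces a long path as in \cite{AKS}.

\begin{lemma}\label{lem:super}
Suppose that $w(u,u)>0$ for all $u$, and let $r\in[0,1]^q$ satisfy $\spr(B_r)>1$. There is $c>0$ such that, for large $N$, we have $f(R)\ge cn$ whenever $R$ contains at least $r_iN$ variables of each type $i$.
\end{lemma}

\begin{pf}
Take a nonzero $\varphi\ge0$ with $B_r\varphi=\sigma\varphi$ and $\sigma>1$. The set $T$ of literal types $u$ with $r_u\varphi_u>0$ is nonempty. Choose $0<\theta<1$ with $(1-\theta)^2\sigma>1$. Write $F|R$ as the conjunction of independent formulas $F'$ and $F''$, which carry the fractions $1-\theta$ and $\theta$ of each weight.

We explore $F'$ with a stack, using only literals whose types are in $T$. A variable of $R$ is \emph{fresh} if neither of its literals has been on the stack. Let $L$ be a large constant. One step is as follows.
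\begin{itemize}
\item If the stack is empty, push a literal of a fresh variable. Then pop the top literal.
\item Select $\lfloor(1-\theta)r_iN\rfloor$ fresh variables of each type $i$. Reveal the edges from the popped literal to their literals with types in $T$.
\item If at most $L$ literals are found and they are strongly distinct, push them all. Otherwise push none.
\end{itemize}
No clause is examined twice. For a small constant $\gamma>0$ there are enough fresh variables for $\lfloor\gamma N\rfloor$ steps.

Suppose the popped literal has type $u$. Given the past, the numbers of literals found of the types $v\in T$ converge to independent Poisson variables with means $(1-\theta)^2B_r(u,v)$. The literals found are strongly distinct with probability $1-O(1/N)$. So, for large $L$ and $N$, the total $\varphi$-weight of the stack has bounded increments whose conditional means exceed a positive constant.

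By Azuma's inequality, the final stack has $\Omega(N)$ literals with probability $1-e^{-\Omega(N)}$. Each of them is a child of a literal on the search path to the last popped literal, and a literal has at most $L$ children. So $F'$ contains a directed path of $k=\Omega(N)$ strongly distinct literals.

Along this path a solution is first false and then true, which leaves $k+1$ assignments of these variables. Each of them falsifies at least $k/2q$ literals of one type. Since $w(u,u)>0$ for all $u$, the probability that $F''$ has no clause on two of those literals is $e^{-\Omega(N)}$. A union bound gives $S(R)\le e^{-\Omega(N)}$, with constants that do not depend on $R$.
\end{pf}

\section{Proof of Theorem \ref{thm:var} part (b)}

\noindent\textbf{Lower bound.} Let $\xi$ be admissible for $w$, and give each literal of type $u$ the value $\xi_u$. This profile is admissible for $w^{[N]}$, because its matrix is entrywise at most the tensor product of $B_r$ with the $N\times N$ matrix of entries $1/N$. Its vector $b$ has entries between $(1-1/N)b_u$ and $b_u$. So its value in \eqref{eq:Psi}, divided by $N$, tends to $\Psi_w(\xi)$. Part (a) now gives $\liminf -f(w^{[N]})/N\ge V(w)$.

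\medskip
\noindent\textbf{Upper bound.} Let $\ell(w)=\limsup -f(w^{[N]})/N$. Assume first that $w(u,u)>0$ for all $u$.

Say that $A$ has profile $\xi$ if it contains $N\xi_u$ literals of each type $u$. There are polynomially many profiles, and at most $e^{NH(\xi)}$ sets have profile $\xi$. For such a set, a literal $v$ of type $u$ has $b_u-O(1/N)\le\beta_v\le b_u$. Every seed set contains all the sinks. So \eqref{eq:closed}, \eqref{eq:sinks} and Markov's inequality give, for each fixed $\theta\in(0,1)$ and $J$,
\begin{equation}\label{eq:first}
\sum_{A\text{ of profile }\xi}\prob(A\text{ closed},\ \seed(A)\le Jm)\le\theta^{-Jm}\exp\big(N\Psi_w^\theta(\xi)+O(1)\big).
\end{equation}

Fix $\eta$ and apply Lemma \ref{lem:iterate}. Note that $f(R_A)$ depends only on the profile of $A$. For each large $N$, choose among the profiles with $f(R_A)\le\eta n$ one that maximizes the left side of \eqref{eq:first}. Pass to a subsequence along which $-f(w^{[N]})/N\to\ell(w)$ and these profiles converge to some $\xi^\eta$. Since $m=o(n)$, we get $\ell(w)\le\Psi_w^\theta(\xi^\eta)$ for every $\theta$. Hence $\ell(w)\le\Psi_w(\xi^\eta)$.

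Let $\eta\to0$ along a sequence for which $\xi^\eta$ converges to some $\xi$. By upper semicontinuity, $\ell(w)\le\Psi_w(\xi)$. Suppose that $\xi$ is not admissible. Then $\spr(B_{(1-\gamma)r})>1$ for some $0<\gamma<1$. For all small $\eta$ and then large $N$ in our sequences, the sets $R_A$ of the chosen profiles contain at least $(1-\gamma)r_iN$ variables of each type $i$. Lemma \ref{lem:super} gives $f(R_A)\ge cn$ with $c$ independent of $\eta$. This is a contradiction once $\eta<c$. So $\ell(w)\le V(w)$.

For general $w$, obtain $w_\varepsilon$ by adding $\varepsilon$ to each diagonal entry. By Lemma \ref{lem:basic}(ii),
\[
\ell(w)\le\ell(w_\varepsilon)+q\varepsilon\le V(w_\varepsilon)+q\varepsilon.
\]
Every profile admissible for $w_\varepsilon$ is admissible for $w$. Upper semicontinuity in $(w,\xi)$ therefore gives $\limsup_{\varepsilon\to0}V(w_\varepsilon)\le V(w)$. \hfill$\square$

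\section{Proof of Theorem \ref{thm:lower}}

We first reduce a general weight matrix to matrices on a single variable, and then analyse those.

\subsection{Comparison with a diagonal model}

The next lemma is an interpolation in the manner of \cite{FL,BGT}. Schur's test supplies the positivity that the method needs.

\begin{lemma}\label{lem:compare}
Let $w$ be a weight matrix on $q$ variables, and let $B\varphi\le\sigma\varphi$ with $\varphi>0$ and $\sigma>0$. Let $d$ be the diagonal weight matrix with $d(u,u)=\sigma\varphi_{\bar u}/\varphi_u$, and let $d_i$ be its restriction to the $i$th variable. Then $V(w)\ge\sum_{i=1}^qV(d_i)$.
\end{lemma}

\begin{pf}
For a real vector $k$ we have $2k_uk_v\le k_u^2\varphi_v/\varphi_u+k_v^2\varphi_u/\varphi_v$. Hence
\[
k^Twk\le\sum_uk_u^2\,\frac{(B\varphi)_{\bar u}}{\varphi_u}\le k^Tdk.
\]
Let $w_t=(1-t)w+td$, and let $k_u\le N$ be the number of literals of type $u$ in the spine of the formula with weights $w_t^{[N]}$. By Lemma \ref{lem:basic}(i),
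\[
\frac{\partial}{\partial t}f(w_t^{[N]})=\frac1{2N}\,\E\Big[k^T(d-w)k-\sum_u(d-w)(u,u)\,k_u\ \Big|\ \SAT\Big]\ge-\frac12\sum_ud(u,u).
\]
So $f(w^{[N]})\le f(d^{[N]})+O(1)$ as $N\to\infty$. Also $f(d^{[N]})=\sum_if(d_i^{[N]})$, because no clause joins variables of different types. Divide by $N$ and apply Theorem \ref{thm:var}(b).
\end{pf}

\subsection{The 2-type variational problem}

A weight matrix on one variable $x$ has entries $w(\bar x,\bar x)=c_0$, $w(x,\bar x)=c_1$ and $w(x,x)=c_2$. Its branching matrix is $\bM$. With $s=\xi_{\bar x}$ and $t=\xi_x$, formula \eqref{eq:Psi} becomes \eqref{eq:Psi2}, and admissibility reads $r\rho\le1$.

\begin{lemma}\label{lem:fixed}
Let $c_0c_2>0$ and $\rho>1$. Every maximizer of $\Psi$ over the admissible profiles has $s,t,r>0$ and satisfies
\begin{equation}\label{eq:fp}
s=r(e^a-1),\qquad t=r(e^b-1).
\end{equation}
At such a point
\begin{equation}\label{eq:value}
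\Psi(s,t)=\log\big(1-(1-e^{-a})(1-e^{-b})\big)+\frac{sb+ta}2.
\end{equation}
\end{lemma}

\begin{pf}
The maximum is finite, and $s+t\ge1-1/\rho>0$. Suppose that $t=0$ at a maximizer. Then $b=c_0s>0$, and $a>0$ because $\Psi$ is finite. Moving to $(s-h,h)$ changes $\Psi$ by $h\log(1/h)+O(h)$, which is positive for small $h$. So $t>0$, and likewise $s>0$. If $r=0$, moving to $(1-h)(s,t)$ has the same effect. So $r>0$.

Define $z=(z_1,z_2)^T$ by $s=re^{z_1}(e^a-1)$ and $t=re^{z_2}(e^b-1)$. Differentiating \eqref{eq:Psi2} gives
\begin{equation}\label{eq:grad}
\nabla\Psi=-z+r\bM(e^z-\one),
\end{equation}
where the exponential acts coordinatewise. We must show that $z=0$.

\noindent\textbf{Case I: $r\rho=1$.} Increasing $s$ or $t$ preserves admissibility, so $\nabla\Psi\le0$. Let $\psi>0$ be a left eigenvector of $\bM$ for $\rho$. Then $0\ge\psi\cdot\nabla\Psi=\psi\cdot(e^z-\one-z)$, which forces $z=0$.

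\noindent\textbf{Case II: $r\rho<1$.} Now $z=r\bM(e^z-\one)\ge r\bM z$. The matrix $\sum_{k\ge0}(r\bM)^k$ is nonnegative, so $z\ge0$. Multiply $z=r\bM(e^z-\one)$ on the left by $(s,t)$, and use $(s,t)\bM=(a,b)$. This gives
\[
sz_1+tz_2=s\,\frac{a}{e^a-1}(1-e^{-z_1})+t\,\frac{b}{e^b-1}(1-e^{-z_2}).
\]
Both fractions are less than one, and $1-e^{-z_i}\le z_i$. So $z=0$.

By \eqref{eq:fp}, $1/r=e^a+e^b-1$, and the first three terms of \eqref{eq:Psi2} add up to $-sa-tb-\log r$. Using $r=1-s-t$ we get $\Psi=-\log r-a-b+(sb+ta)/2$, which is \eqref{eq:value}.
\end{pf}

\begin{lemma}\label{lem:diag}
Let $d$ be a weight matrix on one variable with $c_1=0$ and $\sqrt{c_0c_2}=\sigma>0$. Then $V(d)\ge-I_*(\sigma)$. The inequality is strict if $\sigma>1$ and $c_0\ne c_2$.
\end{lemma}

\begin{pf}
If $\sigma\le1$, the zero profile is admissible and has value zero. Otherwise take a maximizer and put $\mu=\sqrt{ab}$. The function $y\mapsto\log(1-\exp(-e^y))$ is strictly concave, since its derivative $e^y/(\exp(e^y)-1)$ is strictly decreasing. Also $a=c_2t$ and $b=c_0s$. Hence
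\[
(1-e^{-a})(1-e^{-b})\le(1-e^{-\mu})^2,\qquad \frac{sb+ta}2=\frac{b^2}{2c_0}+\frac{a^2}{2c_2}\ge\frac{\mu^2}{\sigma}.
\]
By \eqref{eq:value}, $V(d)\ge\log(2e^\mu-1)-2\mu+\mu^2/\sigma\ge-I_*(\sigma)$. Equality requires $a=b$ and $b^2/c_0=a^2/c_2$, and so $c_0=c_2$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:lower}]
Fix $\sigma>\rho$ and $\theta>0$. The formula is $F_w$ for $w=-\log(1-p_n)\le(1+o(1))p_n$. So $\spr(B)<\sigma$ for large $n$. Lemma \ref{lem:levels} with $r=\one$ gives $w^\flat\le w$, whose row sums are at most $\sigma e^{1/\theta}$, such that $f(w)\le f(w^\flat)+2\sigma\theta n$. The largest entry of $w^\flat$ tends to zero. Theorem \ref{thm:var}(a) therefore gives $f(w^\flat)\le-V(w^\flat)+o(n)$.

For each fixed large $n$, apply Lemma \ref{lem:compare} to $w^\flat$, with $q=n$ and $\varphi=\sum_{k\ge0}\sigma^{-k}(B^\flat)^k\one$. Every $d_i$ has $c_1=0$ and $c_0c_2=\sigma^2$. So Lemma \ref{lem:diag} gives $V(w^\flat)\ge-nI_*(\sigma)$, with no error term. Altogether
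\[
f(w)\le\big(I_*(\sigma)+2\sigma\theta+o(1)\big)n.
\]
Letting $\theta\downarrow0$ and $\sigma\downarrow\rho$ proves the bound.

For $\rho\le1$ we have $I_*(\rho)=0$, so equality is automatic. For $\rho>1$, equality in the standard model is the case $\lambda=0$ of Theorem \ref{thm:MS}(a), which we prove next.
\end{pf}

\section{Proof of Theorem \ref{thm:MS}}

The clause weights of the generalized model are $-\log(1-c_i/n)=c_i/n+O(n^{-2})$. By Lemma \ref{lem:basic}(ii), replacing them by $c_i/n$ changes $f$ by $O(1)$. Theorem \ref{thm:var}(b) with $q=1$ thus gives \eqref{eq:rate}. From now on let $\rho>1$ and $c_0c_2>0$. Lemma \ref{lem:super} with $r=1$ gives $I>0$.

\medskip
\noindent\textbf{Part (c).} The vector $\varphi=(\sqrt{c_0},\sqrt{c_2})^T$ satisfies $\bM\varphi=\rho\varphi$. The diagonal matrix in Lemma \ref{lem:compare} then has the entries $\rho\sqrt{c_2/c_0}$ and $\rho\sqrt{c_0/c_2}$. They differ, so Lemma \ref{lem:diag} gives $I<I_*(\rho)$.

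\medskip
Now let $c_0=c_2$, and take a maximizer $(s,t)$ in \eqref{eq:rate}. Put
\[
\mu=\frac{a+b}2=\frac{\rho(s+t)}2>0,\qquad \nu=\frac{a-b}2=\frac{\lambda(s-t)}2,\qquad D(\mu,\nu)=2e^\mu\cosh\nu-1.
\]
Since $(t,s)$ is also a maximizer, we may assume $\nu\ge0$. Equations \eqref{eq:fp} give $r=1/D$ and
\begin{equation}\label{eq:stat}
\frac{2\mu}{\rho}=1-\frac1D,\qquad \nu=\frac{\lambda e^\mu\sinh\nu}{D}.
\end{equation}

For fixed $\nu$, the function $1-1/D$ is nonnegative and strictly concave in $\mu\ge0$. So $(1-1/D)/\mu$ is strictly decreasing in $\mu>0$. At $\nu=0$ it falls from $2$ to $0$, which justifies the description of $\mu_*$ after \eqref{eq:Istar}.

If our maximizer has $\nu=0$, then $s=t$ by \eqref{eq:fp}, and $\mu=\mu_*$ by \eqref{eq:stat}. Formula \eqref{eq:value} then gives $I=I_*(\rho)$. For $\lambda\le0$ the second equation in \eqref{eq:stat} forces $\nu=0$, so (a) holds in that case.

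Let $\lambda>0$, and define on $[0,\infty)^2$ the function
\[
\Phi(\mu,\nu)=\log D(\mu,\nu)-2\mu+\frac{\mu^2}{\rho}-\frac{\nu^2}{\lambda}.
\]
By \eqref{eq:value}, our maximizer has $\Phi(\mu,\nu)=-I$. Also $\min_{\mu'}\Phi(\mu',0)=\Phi(\mu_*,0)=-I_*(\rho)$. We compute
\[
\frac{\partial_\mu\Phi}{\mu}=\frac2\rho-\frac{1-1/D}{\mu},\qquad
\frac{\partial_\nu\Phi}{\nu}=\frac{\tanh\nu}{\nu}\cdot\frac{2}{2-e^{-\mu}/\cosh\nu}-\frac2\lambda .
\]
The first expression is strictly increasing in $\mu$, and the second is strictly decreasing in $\nu$. If our maximizer has $\nu>0$, both vanish there by \eqref{eq:stat}. It is then a saddle point:
\begin{equation}\label{eq:saddle}
\Phi(\mu,\nu')<\Phi(\mu,\nu)\le\Phi(\mu',\nu)\qquad\text{for all }\mu',\nu'\ge0\text{ with }\nu'\ne\nu.
\end{equation}

\medskip
\noindent\textbf{Part (a).} Let $0<\lambda\le\lambda_c$. On the line $\mu=\mu_*$, the ratio $\partial_\nu\Phi/\nu$ starts from $2/\lambda_c-2/\lambda\le0$. So $\Phi(\mu_*,\cdot)$ is strictly decreasing. If our maximizer had $\nu>0$, then \eqref{eq:saddle} would give
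\[
\Phi(\mu_*,0)\le\Phi(\mu,0)<\Phi(\mu,\nu)\le\Phi(\mu_*,\nu)<\Phi(\mu_*,0).
\]
Hence $\nu=0$ and $I=I_*(\rho)$.

\medskip
\noindent\textbf{Part (b).} Let $\lambda>\lambda_c$, and suppose that our maximizer has $\nu=0$. Then $s=t$, $\mu=\mu_*$ and $re^\mu=1/\lambda_c$. Along the line $(s+h,s-h)$ the value of $r$ is constant, so these profiles are admissible for small $h$. On this line $a=\mu+\lambda h$ and $b=\mu-\lambda h$. At $h=0$ the vector $z$ in \eqref{eq:grad} therefore satisfies
\[
z=0,\qquad z_1'=-z_2'=\frac1s-\frac{\lambda e^\mu}{e^\mu-1}=\frac1s\Big(1-\frac{\lambda}{\lambda_c}\Big).
\]
Since $(1,-1)\bM=\lambda(1,-1)$ and $r\lambda<r\rho\le1$, formula \eqref{eq:grad} gives
\[
\frac{d^2}{dh^2}\Psi(s+h,s-h)\Big|_{h=0}=\frac2s(1-r\lambda)\Big(\frac{\lambda}{\lambda_c}-1\Big)>0.
\]
This contradicts maximality, so $\nu>0$. By \eqref{eq:saddle},
\[
-I=\Phi(\mu,\nu)=\min_{\mu'\ge0}\max_{\nu'\ge0}\Phi(\mu',\nu'),\qquad \Phi(\mu,\nu)>\Phi(\mu,0)\ge-I_*(\rho).
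\]
These are the formula and the strict inequality in (b).

Finally, replace $(c_0,c_2)$ by $(c_0e^h,c_0e^{-h})$. This changes neither $\rho$ nor the set of admissible profiles. Hold $(s,t)$ fixed and differentiate \eqref{eq:Psi2} at $h=0$. By \eqref{eq:fp}, the contributions of all terms but the last cancel, and the derivative is $c_0(t^2-s^2)/2$. It is nonzero because $\nu>0$, and it has the opposite sign at the maximizer $(t,s)$. So at $h=0$ the function $-I$ is touched from below by two smooth functions with different slopes. It is not differentiable there. \hfill$\square$

\end{document}
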